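# Area Size versus Consensus Speed in Multi-Level Secondary Frequency Control of Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Level Power-Imbalance Allocation Control (MLPIAC) divides a power system into centrally controlled areas, which agree on their marginal costs by consensus. We determine how much the areas can accelerate this consensus when the control prices are equal. Under the fastest tuning without oscillating consensus modes, the consensus time is of the order of the condition number of the area Laplacian. Let $\kappa_b$ be the best such number over all link weights and all partitions into connected areas of at most $b$ nodes, so that $\kappa_1$ belongs to the best distributed law. For every connected communication network with $n>b$ nodes we prove

$$\frac{\kappa_1}{140\,b^2}\le\kappa_b\le O(\log^{18}n)\Big(1+\frac{\kappa_1}{b}\Big).$$

Neither exponent of $b$ can be improved, and on trees the logarithms can be removed. On planar networks $\kappa_b\ge n/(8b)$ for $b<n/4$, so a size-independent consensus rate requires an area containing a constant fraction of the system.

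## I. Introduction

After a change of load, secondary control returns the frequency of a power system to its nominal value. It does so at the least cost when all generators have the same marginal cost. A central controller can impose this equality directly [2], but it must serve every node. Distributed controllers only talk to their neighbours, but in a large network they take long to agree.

Xi, Lin, Shen and van Schuppen [1] proposed MLPIAC as a compromise, with central control inside each area and consensus between the areas. They argue that agreement is faster because there are fewer areas than nodes, and they illustrate this on a system with three areas. They leave open how large the gain can be for a given area size, and whether every network admits one.

The performance of the centralized and distributed laws has since been quantified by $\mathcal H_2$ norms [3], [4]. Consensus has been analysed for given hierarchies and clusters [5], [6], and optimal weights for a given graph are well studied [7]. Spalding-Jamieson [8] bounds the change of the optimally weighted spectral gap under vertex merges and shallow minors. Li and Schild [9] construct small weighted minors that preserve part of a Laplacian, and the works [10], [11] obtain minors from flows of low congestion. These constructions do not control the sizes of the contracted sets relative to their link weights. We know of no earlier result guaranteeing that connected areas of bounded size accelerate consensus on an arbitrary network.

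This paper proves such a guarantee and shows that its exponent is optimal. For equal prices and connected areas of at most $b$ nodes, the contributions are:

(i) On every network, suitable areas divide the best condition number of the distributed law by $b$, until it is of order one, up to polylogarithmic factors. No bound on the degrees is needed.

(ii) No partition gains more than a factor of order $b^2$. The best gain has order $b$ on the square mesh, and order $b^2$ on the path.

(iii) On trees, the topology used in [1], an explicit partition gives $\kappa_b\le 8+64\kappa_1/b$.

As in [1], delays are not modelled. The consensus rate is related to the full closed loop only for identical machines and small signals. Result (i) is an asymptotic existence theorem.

Section II formulates the problem. Section III states the general bounds and proves the lower ones. Section IV constructs the areas, Section V treats particular networks, and Section VI concludes. The published results that we use are stated in the Appendix.

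## II. Dynamic model and secondary control

Consider the lossless power system

$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=P_i-D_i\omega_i-\sum_jB_{ij}\sin(\theta_i-\theta_j)+u_i,\qquad i\in\mathcal V,$$

with control cost $\sum_i\frac12\alpha_iu_i^2$.

**Assumption 2.1.** The communication network $\mathcal G$ is a connected undirected graph on the $n\ge2$ nodes of $\mathcal V$, and $\alpha_i=1$ for all $i$.

**Definition 2.2.** For an integer $1\le b<n$, a *design of size $b$* consists of:

- a partition of $\mathcal V$ into areas $A_1,\dots,A_m$, each of which has at most $b$ nodes and induces a connected subgraph of $\mathcal G$;
- symmetric weights $l_{rq}\ge0$ that form a connected graph on the areas and vanish unless a line of $\mathcal G$ joins $A_r$ and $A_q$.

Connectedness lets an area controller gather its measurements over its own lines, and $b$ measures its workload. With $y_r$ the marginal cost of $A_r$, MLPIAC [1] is

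$$\begin{aligned}
\dot\eta_r&=\sum_{i\in A_r}D_i\omega_i+k_3\sum_ql_{rq}(y_r-y_q),\\
\dot\xi_r&=-k_1\Big(\sum_{i\in A_r}M_i\omega_i+\eta_r\Big)-k_2\xi_r,\\
u_i&=y_r=k_2\xi_r/|A_r|,\qquad i\in A_r,
\end{aligned}$$

with gains $k_1,k_2,k_3>0$. Let $L$ be the Laplacian of the weights $l_{rq}$, let $\alpha_R=\mathrm{diag}(1/|A_r|)$, and let $R$ be the node–area incidence matrix. With $M=\mathrm{diag}(M_i)$ and $D=\mathrm{diag}(D_i)$, differentiation gives

$$\ddot y+k_2\dot y+k_1k_2k_3\,\alpha_RLy=-k_1k_2\,\alpha_RR^T(M\dot\omega+D\omega).\tag{1}$$

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$ be the eigenvalues of $\alpha_RL$, and put $\kappa=\lambda_m/\lambda_2$. The *consensus modes* are the roots of

$$\chi_j(s)=s^2+k_2s+k_1k_2k_3\lambda_j,\qquad j\ge2 .$$

In [1], oscillation of the total input is excluded by requiring real poles. We apply the same rule to the consensus modes, and denote the largest of them by $-\rho$.

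**Proposition 2.3.**

(a) For given $k_1,k_2$, the largest $\rho$ attainable with real consensus modes lies between $k_2/(4\kappa)$ and $k_2/(2\kappa)$.

(b) Let $M_i=M_0>0$ and $D_i=D_0$ for all $i$, and let the consensus modes be real with $\rho<D_0/(2M_0)$. Linearize the closed loop at a synchronous state of a connected transmission network with line angles below $\pi/2$, and let $L_p$ be the power-flow Laplacian. Then the linearization has a real eigenvalue in $(-\rho,0)$.

(c) In the setting of (b), let $0<\rho'<\rho$. If the smallest positive eigenvalue of $L_p$ is large enough, then all eigenvalues have real part below $-\rho'$, apart from four that do not depend on the design.

*Proof.* (a) The modes are real exactly when $4k_1k_3\lambda_m\le k_2$. Equality gives the largest rate, $\rho=\frac{k_2}2\big(1-\sqrt{1-1/\kappa}\big)$.

(b) Lift the eigenvectors of $\alpha_RL$ to orthonormal vectors $\phi_j\in\mathbb R^n$ that are constant on the areas. The network average decouples. Its eigenvalues are $0$, $-D_0/M_0$ and the roots of $s^2+k_2s+k_1k_2$.

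By (1), a number $s$ that is not a consensus mode is an eigenvalue of the remaining system exactly when

$$T(s)=(M_0s^2+D_0s)\big(I+Y(s)\big)+L_p,\qquad Y(s)=\sum_{j\ge2}\frac{k_1k_2}{\chi_j(s)}\phi_j\phi_j^T,$$

is singular on $1_n^\perp$. For real $s$ this matrix is symmetric. It is positive definite on $1_n^\perp$ at $s=0$, while $\phi_2^TT(s)\phi_2\to-\infty$ as $s\downarrow-\rho$. So it is singular in between.

(c) On $\mathrm{Re}\,s\ge-\rho'$, the norm of $(M_0s^2+D_0s)Y(s)$ has a bound $\beta_0$ independent of $L_p$. If $T(s)x=0$ there for a unit vector $x\perp1_n$, then

$$|M_0s^2+D_0s+x^*L_px|\le\beta_0 .$$

The imaginary part gives $|\mathrm{Im}\,s|\le\beta_0/(D_0-2M_0\rho')$. The real part then bounds $x^*L_px$ independently of $L_p$. This is impossible once the smallest positive eigenvalue of $L_p$ exceeds that bound. ∎

**Problem 2.4.** Let $\kappa_b$ be the infimum of $\kappa$ over all designs of size $b$. Compare $\kappa_b$ with $\kappa_1$, the value for the optimally weighted distributed law.

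We use the following notation. For weights $w$ and a function $f$,

$$E_w(f)=\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2,\qquad \mathrm{Var}(f)=\min_{x\in\mathbb R}\sum_{i\in\mathcal V}(f_i-x)^2 .$$

Functions on areas are identified with functions on nodes that are constant on each area. The sum of $f$ over a set $U$ is $f(U)$. The weight between two sets is $w(U,U')$, and $w(\partial U)=w(U,\mathcal V\setminus U)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only, and $\Lambda=\ln(4n^2)$.

With $d_r=\sum_ql_{rq}$, the Rayleigh principle gives

$$\frac1{\lambda_2}=\max_f\frac{\mathrm{Var}(f)}{E_l(f)},\qquad \max_r\frac{d_r}{|A_r|}\le\lambda_m\le2\max_r\frac{d_r}{|A_r|},\tag{2}$$

where $f$ ranges over the nonconstant functions on areas.

## III. Limits of the multi-level approach

**Theorem 3.1.** Under Assumption 2.1, for every $1\le b<n$,

$$\kappa_b\lesssim\Lambda^8+\Lambda^{18}\,\frac{\kappa_1}{b}.$$

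**Theorem 3.2.** Under Assumption 2.1:

(a) $\kappa_b\ge\kappa_1/(140b^2)$ for every $1\le b<n$;

(b) if $\mathcal G$ is planar and $b<n/4$, then $\kappa_b\ge n/(8b)$.

**Remark 3.3.** By Proposition 2.3 and Theorem 3.2(b), every tuning with real consensus modes on a planar network has $\rho\le4k_2b/n$ when $b<n/4$. The product of area size and consensus time thus grows at least linearly with the system.

**Remark 3.4.** With unequal prices, $|A_r|$ is replaced in $\alpha_R$ by $\sum_{i\in A_r}1/\alpha_i$. This changes the condition number of each design by at most the factor $\alpha_{\max}/\alpha_{\min}$. The theorems therefore persist, with other constants, when this ratio is bounded.

*Proof of Theorem 3.2.* (a) Scale a design of size $b$ so that $\lambda_m=1$. Then $d_r\le b$ by (2). Place each positive $l_{rq}$ on one line between $A_r$ and $A_q$. Let $\zeta_i$ be one plus the weight placed on the lines at $i$, so that $\zeta(A_r)\le2b$.

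We define weights $w$ on $\mathcal G$. Give the chosen lines the weights $l_{rq}/b$. In each area choose a rooted spanning tree, and give a tree line the weight $\zeta(U)/b$, where $U$ is the subtree below it. All weighted degrees are at most $5$, so the largest Laplacian eigenvalue is at most $10$.

For $f\in\mathbb R^n$, let $\bar f$ take on each area the value of $f$ at the root. The Cauchy–Schwarz inequality along the tree paths gives $\sum_i\zeta_i(f_i-\bar f_i)^2\le b^2E_w(f)$. Hence

$$E_l(\bar f)\le3bE_w(f)+3b^2E_w(f)\le6b^2E_w(f),$$

and

$$\mathrm{Var}(f)\le2\kappa E_l(\bar f)+2\|f-\bar f\|^2\le14\kappa b^2E_w(f).$$

Thus $\kappa_1\le140b^2\kappa$.

(b) Contracting connected sets preserves planarity. Theorem A.4, which is Plümer's weighted form [13] of the Spielman–Teng bound [12], together with (2) gives $\lambda_2\le8\max_rd_r/n\le8b\lambda_m/n$. ∎

## IV. Construction of the areas

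This section proves Theorem 3.1. By (2), an area needs enough nodes to carry its link weights, yet it may not have more than $b$. We meet both requirements in three steps.

1. The network is divided into well-connected *districts*, which may be very large.
2. Each district is cut into small connected *cells* that touch each other in the pattern of an expander.
3. Cells with too few nodes for their link weights are merged with others.

Fix a design of size one with weights $w$, Laplacian $L_w$, largest eigenvalue $1$ and condition number $\kappa\le2\kappa_1$. Then $\sum_jw_{ij}\le1$ for every $i$. Fix also a parameter $1\le t\le n$.

### A. Line capacities

The matrix $\Gamma=(I+tL_w)^{-1}$ is symmetric, its entries are positive, and its rows $p_i$ are probability vectors. They satisfy

$$t\sum_jw_{ij}(p_i-p_j)=e_i-p_i,\tag{3}$$

where $e_i$ is the $i$th unit vector. For $i\ne j$ define $\delta_{ij}>0$ and the *capacity* $c_{ij}$ by

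$$\delta_{ij}^2=\sum_z\frac{(\Gamma_{iz}-\Gamma_{jz})^2}{\Gamma_{iz}+\Gamma_{jz}}\le2,\qquad c_{ij}=t\,w_{ij}\delta_{ij}.$$

Put

$$c_i=\sum_jc_{ij},\qquad \sigma_i=t\sum_jw_{ij}\delta_{ij}^2,\qquad \Pi(U)=|U|+c(\partial U).$$

Since the weighted degrees are at most one,

$$c_i\le\sqrt2\,t,\qquad c_i^2\le t\sigma_i,\qquad\Pi(U)\le3n^2.\tag{4}$$

The idea of controlling the distance $\delta$ by entropy is taken from [14].

**Lemma 4.1.** For every set $U$ and every node $z$,

$$\sigma(U)\le4\Lambda\,\Pi(U),\qquad\sum_{\{i,j\}}c_{ij}|\Gamma_{iz}-\Gamma_{jz}|\le\Lambda .$$

*Proof.* Let $H_i\le\ln n$ be the entropy of $p_i$. The relative entropy satisfies

$$\tfrac12\delta_{ij}^2\le\sum_z\big(\sqrt{\Gamma_{iz}}-\sqrt{\Gamma_{jz}}\big)^2\le\mathrm{KL}(p_j\|p_i)=H_i-H_j+(p_i-p_j)^T\ln p_i .$$

Multiply by $tw_{ij}$ and sum over $j$. By (3) and $\ln\Gamma_{ii}\le0$, we obtain entrywise

$$\sigma\le2(I+tL_w)H,\qquad\text{and hence}\qquad\Gamma\sigma\le2H.\tag{5}$$

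Let $x=\frac12\|p_i-p_j\|_1\le\delta_{ij}/\sqrt2$. Fano's inequality, applied to an optimal coupling of $p_i$ and $p_j$, gives

$$|H_i-H_j|\le x\ln n+x\ln(e/x)\le2x\ln n+1/n .$$

Summing the first inequality of (5) over $U$, and using $t\le n$, yields

$$\sigma(U)\le2|U|\ln n+2\sqrt2\,c(\partial U)\ln n+2|U|\le4\Lambda\Pi(U).$$

For the second claim put $g=p_z$. By Cauchy–Schwarz, the square of the sum in question is at most

$$(\Gamma\sigma)_z\sum_{\{i,j\}}tw_{ij}\frac{(g_i-g_j)^2}{g_i+g_j}.$$

The first factor is at most $2H_z$. Since $2(x-y)^2/(x+y)\le(x-y)\ln(x/y)$, the second is at most

$$\tfrac12(\ln g)^TtL_wg=\tfrac12(\ln g)^T(e_z-g)\le H_z/2 .$$

The sum is therefore at most $H_z\le\Lambda$. ∎

### B. Districts

Define

$$F(x)=\int_0^x\Big(1+\frac{\ln(1+y)}\Lambda\Big)dy,$$

so that $1\le F'\le2$ on $[0,3n^2]$. Choose a partition of $\mathcal V$ minimizing $\sum_CF(\Pi(C))$, and call its parts districts. This is a variational form of a boundary-linked expander decomposition [15]. For a node $i$ of the district $C$, put

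$$\pi_i=1+\sum_{j\notin C}c_{ij},$$

so that $\pi(C)=\Pi(C)$.

**Lemma 4.2.**

(a) For every district $C$ and every $U\subset C$,

$$c(U,C\setminus U)\ge\frac{\min\{\pi(U),\pi(C\setminus U)\}}{10\Lambda}.$$

In particular, districts are connected.

(b) For every vector $g\ge0$,

$$\pi^Tg\le2\sum_ig_i+4\sum_{\{i,j\}}c_{ij}|g_i-g_j| .$$

(c) Every entry of $\Gamma\pi$ is at most $5\Lambda$.

*Proof.* (a) We may assume $1\le a\le a'$, where $a=\pi(U)$ and $a'=\pi(C\setminus U)$. Put $x=c(U,C\setminus U)$. Splitting $C$ cannot lower the objective, so

$$F(a+a')\le F(a+x)+F(a'+x)\le F(a)+F(a')+4x .$$

On the other hand,

$$F(a+a')-F(a)-F(a')=\frac1\Lambda\int_0^a\ln\Big(1+\frac{a'}{1+y}\Big)dy\ge\frac{a\ln(3/2)}\Lambda\ge\frac{0.4\,a}\Lambda .$$

(b) Given a set $U$, compare with the partition into $U$ and the sets $C\setminus U$. With $x_C=c(C\cap U,C\setminus U)$ we have $\Pi(C\setminus U)=\pi(C\setminus U)+x_C$, and hence

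$$F(\Pi(C\setminus U))\le F(\pi(C))-\pi(C\cap U)+2x_C .$$

Also $F(\Pi(U))\le2\Pi(U)$ and $\sum_Cx_C\le c(\partial U)$. Minimality gives $\pi(U)\le2|U|+4c(\partial U)$. Now integrate over the level sets $U=\{g>s\}$, $s\ge0$.

(c) Apply (b) to $g=p_z$, and use Lemma 4.1 and $\Lambda>2$. ∎

The next lemma is the source of the acceleration.

**Lemma 4.3.** If $f$ is constant on each district, then

$$\mathrm{Var}(f)\le11\Lambda(1+\kappa/t)\,E_c(f).$$

*Proof.* Assume that $f$ has mean zero. Solve $tL_wh=f$ and put $g=h+f$, so that $\Gamma g=h$. Then

$$J:=tE_w(h)\le(\kappa/t)\|f\|^2 .$$

Let $v_i=\sum_z\Gamma_{iz}(g_z-h_i)^2$. With entrywise squares, $v=\Gamma(g^2)-h^2$. The identity $(L_wh^2)_i=2h_i(L_wh)_i-\sum_jw_{ij}(h_i-h_j)^2$ gives

$$\big((I+tL_w)v\big)_i=f_i^2+t\sum_jw_{ij}(h_i-h_j)^2 .$$

Lemma 4.2(c) therefore implies $\pi^Tv\le5\Lambda(\|f\|^2+2J)$.

Next, write $h_i-h_j=\sum_z(\Gamma_{iz}-\Gamma_{jz})\big(g_z-\frac{h_i+h_j}2\big)$. Cauchy–Schwarz gives

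$$(h_i-h_j)^2\le\delta_{ij}^2\Big(v_i+v_j+\tfrac12(h_i-h_j)^2\Big).$$

Let $\sum'$ denote summation over the lines between different districts. Multiplying by $tw_{ij}/\delta_{ij}$ and summing, we find

$${\sum}'\,\frac{tw_{ij}}{\delta_{ij}}(h_i-h_j)^2\le\pi^Tv+J\le11\Lambda(1+\kappa/t)\|f\|^2.\tag{6}$$

Since $f$ is constant on districts,

$$\|f\|^2=f^TtL_wh={\sum}'\,tw_{ij}(f_i-f_j)(h_i-h_j).$$

By Cauchy–Schwarz, $\|f\|^4$ is at most $E_c(f)$ times the left side of (6). ∎

### C. Cells

Let $d_0$ and $h_0$ be the constants of Theorem A.3. We embed an expander in each district by sampling paths from a flow. Counting intersections by the squared congestion follows [10], and the double subdivision follows [11].

**Lemma 4.4.** Each district $C$ has a partition into $N_C$ connected cells such that, with $\tau_C=\pi(C)/N_C$:

(a) $\tau_C\lesssim\Lambda^5t$, and $\pi(Q)\lesssim\Lambda^2\tau_C$ for every cell $Q$;

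(b) there is a graph $X_C$ on the cells, with degrees at most $d_0$ and edge expansion at least $h_0/2$, whose edges join cells that are adjacent in $\mathcal G$.

*Proof.* Write $W=\pi(C)$.

*Step 1: a flow.* Give each ordered pair $(y,x)$ in $C$ the demand $\pi_y\pi_x/W$. By Lemma 4.2(a), the demand across any cut of $C$ is at most $20\Lambda$ times its capacity. By Theorem A.1, the demands can be routed inside $C$ with line loads $\lesssim\Lambda^2c_{ij}$.

View the routing of $(y,x)$ as a random path $\gamma(y,x)$, which is a single node if $y=x$. Let $\nu_i$ be the probability that this path contains $i$ when $y,x$ are drawn independently from $\pi/W$. Then $W\nu_i\lesssim\Lambda^2(1+c_i)$. By (4) and Lemma 4.1, $\sum_{i\in C}c_i^2\le4\Lambda tW$. Hence there is $t'\ge1$ with $t'\lesssim\Lambda^5t$ and

$$\max_{i\in C}\nu_i\le t'/W,\qquad\sum_{i\in C}\nu_i^2\le t'/W.\tag{7}$$

Put $\varepsilon=h_0/(100d_0(2d_0+1))$ and $N=\lfloor\varepsilon W/t'\rfloor$. If $N\le1$, take $C$ as its only cell. From now on let $N\ge2$.

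*Step 2: sampling.* Take an expander $X$ on $N$ vertices from Theorem A.3, and subdivide each edge into three *segments*. There are at most $2d_0N$ segments. Map every original or new vertex $a$ independently to a node $x_a$ drawn from $\pi/W$. Given these nodes, sample for each segment $aa'$, arbitrarily oriented, an independent path $\gamma(x_a,x_{a'})$.

Call a segment *bad* if its path $\gamma$ has $\nu(\gamma)>1/N$, or meets the path of a segment with which it shares no end. Segments without a common end have independent paths. By (7), two such paths meet with probability at most $t'/W$, and also $\mathbb E\,\nu(\gamma)\le t'/W$. So a segment is bad with probability at most $(2d_0+1)\varepsilon$. By Markov's inequality, with probability at least $0.6$ there are at most $h_0N/20$ bad segments.

For $Z\subseteq C$, let $\psi_Z(x)$ be the probability that a fresh path $\gamma(y,x)$ meets $Z$, where $y$ is drawn from $\pi/W$. Put $\Psi(Z)=\sum_a\psi_Z(x_a)$, summed over the $N$ original vertices. For fixed $Z$, the terms are independent, lie in $[0,1]$, and have mean at most $\nu(Z)$. Thus $\nu(Z)\le1/N$ implies $\mathbb E\,e^{\Psi(Z)}\le e^{e-1}$. By (7), this covers every single node.

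A segment has at most one original end, and its path is independent of the other original $x_a$. Hence $\mathbb E[e^{\Psi(\gamma)}\mid\gamma]\le e^e$ for a sampled path $\gamma$ whenever $\nu(\gamma)\le1/N$. There are $\lesssim n^2$ nodes and segments. By a union bound, with probability at least $1/2$,

$$\Psi(Z)\lesssim\Lambda\quad\text{whenever $Z$ is a node or the path of a segment that is not bad.}\tag{8}$$

Fix an outcome that satisfies (8) and has at most $h_0N/20$ bad segments.

*Step 3: pruning.* Delete from $X$ the edges containing a bad segment, and call the result $X^-$. Let $S$ be a largest vertex set, possibly empty, with $|S|\le N/2$ and at most $h_0|S|/2$ boundary edges in $X^-$. The expansion of $X$ gives $|S|\le N/10$.

We claim that $X_C=X^--S$ has edge expansion at least $h_0/2$. If a set $S'$ violated this, then $S\cup S'$ would have at most $h_0|S\cup S'|/2$ boundary edges in $X^-$. By the choice of $S$, we would have $N/2<|S\cup S'|\le0.55N$. The expansion of the complement in $X$ would then give $0.45h_0N\le0.275h_0N+0.05h_0N$, which is false.

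The graph $X_C$ has $N_C\ge0.9N$ vertices, so $\tau_C\lesssim t'\lesssim\Lambda^5t$.

*Step 4: disjoint cores.* For a vertex $a$ of $X_C$, let $Z_a$ be the union of the paths of those segments at $a$ that belong to edges of $X_C$. These sets are connected. They are disjoint, because segments at different original vertices share no end and none of them is bad.

For the same reason, the middle path of an edge $aa'$ of $X_C$ meets no other middle path, and no core except $Z_a$ and $Z_{a'}$. It contains a subpath from $Z_a$ to $Z_{a'}$ whose inner nodes lie in neither set. Add these inner nodes to $Z_a$. The cores are now disjoint, connected, and adjacent along the edges of $X_C$. Each lies in the union of at most $2d_0$ paths covered by (8).

*Step 5: filling the district.* Let every $y\in C$ send the amount $\pi_y/N_C$ toward $x_a$, for each vertex $a$ of $X_C$. Split this amount according to the distribution of $\gamma(y,x_a)$, and stop each path at the first core it meets.

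The total amount that touches a set $Z$ is at most $\tau_C\Psi(Z)$. Contract each core to a sink. By (8), all node congestions, including those of the sinks, are $\lesssim\Lambda\tau_C$. Theorem A.2 partitions $C$ into connected cells, each containing one core and having $\pi(Q)\lesssim\Lambda^2\tau_C$. ∎

We now define weights $\ell$ between cells. For cells in different districts put $\ell_{QQ'}=c(Q,Q')$. Inside a district $C$, put $\ell_{QQ'}=\tau_C$ on the edges of $X_C$ and zero elsewhere. The *volume* of a cell $Q\subseteq C$ is

$$\mathrm{vol}(Q)=\pi(Q)+d_0\tau_C .$$

Then, for some $\beta\lesssim\Lambda^7t$, every cell satisfies

$$|Q|+\ell(\partial Q)\le\mathrm{vol}(Q)\le\beta.\tag{9}$$

Volume is extended additively to unions $S$ of cells, and $|S|$ still counts nodes.

**Lemma 4.5.** For every $f$ that is constant on cells, and every union $S$ of cells,

$$\mathrm{Var}(f)\lesssim\Lambda^3(1+\kappa/t)E_\ell(f),\tag{10}$$

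$$\mathrm{vol}(S)\le a_0|S|+K\ell(\partial S),\tag{11}$$

where $a_0\ge1$ is an absolute constant and $1\le K\lesssim\Lambda^2$.

*Proof.* Let $\bar f$ equal, on each district, the unweighted mean of the values of $f$ on its cells. For $p\in\{1,2\}$ put $I_p=\sum_{\{Q,Q'\}}\ell_{QQ'}|f_Q-f_{Q'}|^p$. Lemma 4.4 and Theorem A.3 give

$$\sum_i\pi_i|f_i-\bar f_i|^p\lesssim\Lambda^2I_p .$$

The triangle inequality on the lines between districts, together with the definition of $\pi$, then gives

$$\sum_{\{i,j\}}c_{ij}|\bar f_i-\bar f_j|^p\lesssim\Lambda^2I_p .$$

For $p=2$, these two bounds and Lemma 4.3 applied to $\bar f$ prove (10).

For $p=1$, let $f$ be the indicator of $S$. Then $I_1=\ell(\partial S)$ and $\mathrm{vol}(S)=\pi^Tf+d_0\pi^T\bar f$. The two bounds and Lemma 4.2(b) applied to $\bar f$ give

$$\mathrm{vol}(S)\lesssim\pi^T\bar f+\Lambda^2I_1\lesssim\sum_i\bar f_i+\Lambda^2I_1\lesssim|S|+\Lambda^2I_1 .\qquad∎$$

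### D. Areas

**Lemma 4.6.** The cells can be merged into connected areas $A$ with

$$\mathrm{vol}(A)\le10K\Lambda\beta,\qquad\mathrm{vol}(A)\le160a_0K^2\Lambda\,|A| .$$

*Proof.* Starting from the cells, keep merging two sets joined by positive weight whenever their total volume is at most $\beta$. Call the resulting sets *pieces*. A piece is *small* if its volume is at most $\beta/2$, and *large* otherwise. No two small pieces are joined by positive weight. A piece $Q$ is *rich* if $\mathrm{vol}(Q)\le2a_0|Q|$, and *poor* otherwise.

Declare every large rich piece a sink. Then examine the large poor pieces in turn. If the unclaimed small rich neighbours of such a piece have total volume at least $\beta/(8K)$, it claims them one at a time until that amount is reached. Their union with the piece becomes a sink. Every sink has volume at most $2\beta$ and at least $\beta/(16a_0K)$ nodes.

The small rich pieces that remain unclaimed become areas by themselves. They satisfy both bounds of the lemma.

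Let $S$ be any union of poor pieces that lie in no sink. By (11), $\ell(\partial S)\ge\mathrm{vol}(S)/(2K)$. Only the large pieces of $S$ can be linked to unclaimed small rich pieces. By (9) and the claiming rule, each has weight less than $\beta/(8K)$ toward them, which is less than $1/(4K)$ of its own volume. So the weight from $S$ to the other poor pieces and the sinks is at least $\mathrm{vol}(S)/(4K)$.

By the max-flow min-cut theorem, the remaining poor pieces can therefore send their volumes to the sinks within the capacities $4K\ell$, avoiding the unclaimed small rich pieces. By (9), the congestion at every piece or sink is at most $8K\beta$.

Theorem A.2 attaches these poor pieces to the sinks in connected groups, adding volume at most $8K\Lambda\beta$ to each sink. Each group has volume at most $10K\Lambda\beta$ and at least $\beta/(16a_0K)$ nodes. ∎

*Proof of Theorem 3.1.* Take the areas of Lemma 4.6, with $l_{rq}=\ell(A_r,A_q)$. By (9), there is an absolute constant $K_1\ge1$ such that

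$$|A_r|\le K_1\Lambda^{10}t,\qquad d_r\le\mathrm{vol}(A_r)\lesssim\Lambda^5|A_r| .$$

If $b<K_1\Lambda^{10}$, the theorem follows from $\kappa_b\le\kappa_1$. Otherwise choose $t=b/(K_1\Lambda^{10})\in[1,n]$. The areas then have at most $b$ nodes, and (10) shows that the weighted area graph is connected. By (2) and (10),

$$\lambda_m\lesssim\Lambda^5,\qquad1/\lambda_2\lesssim\Lambda^3\big(1+\Lambda^{10}\kappa_1/b\big).$$

Multiplying these bounds completes the proof. ∎

## V. Case study

### A. Meshes and paths

The first example shows that the exponent of $b$ in Theorem 3.1 is optimal. The other two do the same for Theorem 3.2(a). The *two-layer mesh* consists of two $k\times k$ meshes with corresponding nodes joined.

**Proposition 5.1.** Let the prices be equal.

(a) On the $k\times k$ mesh, $\kappa_b\asymp n/b\asymp\kappa_1/b$ for $b<n/4$.

(b) On the path, $\kappa_b\asymp n^2/b^2\asymp\kappa_1/b^2$ for $b<n$.

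(c) On the two-layer mesh with $k\ge2$, $\kappa_b\asymp k^2/b^2\asymp\kappa_1/b^2$ whenever $b$ divides $k$.

*Proof.* A path or square mesh of side $j\ge2$ with unit weights has spectral gap $4\sin^2(\pi/2j)\ge4/j^2$ and largest eigenvalue at most $8$.

(a) Divide each side into $j=\lceil k/\lfloor\sqrt b\rfloor\rceil$ nearly equal intervals. The resulting rectangles have at most $b$ nodes, their sizes differ by at most a factor $4$, and they form a $j\times j$ mesh. Thus $\kappa_b\lesssim j^2\lesssim n/b$. Theorem 3.2(b) gives the matching bound.

(b) Using $\lceil n/b\rceil$ nearly equal intervals gives $\kappa_b\lesssim n^2/b^2$. For any design of size one with weights $w$, the function $f_i=i$ has $E_w(f)\le n\lambda_m/2$ and $\mathrm{Var}(f)=n(n^2-1)/12$. So $\kappa_1\ge(n^2-1)/6$, and Theorem 3.2(a) gives the matching bound.

(c) A coordinate function likewise gives $\kappa_1\ge(k^2-1)/6$, so only the upper bound remains. Cut the first layer into aligned horizontal runs of $b$ nodes, and the second into aligned vertical runs. Take these runs as areas.

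In each $b\times b$ block, give weight $1$ to every pair of a horizontal and a vertical run. Give weight $b$ to consecutive collinear runs. Then $d_r\le3b$, so $\lambda_m\le6$.

Let $\bar f$ be the block average of a function $f$ on the areas. The complete bipartite graph in a block has spectral gap at least $b$, so $\|f-\bar f\|^2\le E_l(f)$. Adjacent blocks are joined by $b$ links of weight $b$. The triangle inequality therefore gives

$$b^2\sum_{\text{adjacent blocks }x,x'}(\bar f_x-\bar f_{x'})^2\le9E_l(f).$$

The blocks have $2b^2$ nodes each and form a mesh of side $k/b$. Hence $\mathrm{Var}(f)\lesssim(k/b)^2E_l(f)$. ∎

**Remark 5.2.** Reducing the number of controllers is not sufficient for a gain. Cut the one-layer mesh into horizontal runs of $b$ nodes. The vertical coordinate then shows that $\kappa\ge(k^2-1)/6\asymp\kappa_1$ for all weights.

### B. Trees

The case study of [1] uses a spanning tree for communication. For trees, Theorem 3.1 holds without logarithms.

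**Theorem 5.3.** If the prices are equal and $\mathcal G$ is a tree, then $\kappa_b\le8+64\kappa_1/b$ for every $1\le b<n$.

*Proof.* Root the tree at a node $o$ whose branches each have at most $n/2$ nodes. A partition into connected areas is again a rooted tree. Write $q\preceq r$ if $q=r$ or $q$ is an ancestor of $r$. Define the Hardy constant of the partition by

$$\mathcal H=\max_{a\ne0}\frac{\sum_rS_r^2/|A_r|}{\sum_r|A_r|a_r^2},\qquad S_r=\sum_{q\succeq r}|A_q|a_q .$$

Let $\mathcal H_1$ be its value for single-node areas.

*(i) $\mathcal H_1\le8\kappa_1$.* By transposition, $\mathcal H_1$ is the maximum of $\|G\|^2/\|g\|^2$ over $g\ge0$, where $G_i=\sum_{j\preceq i}g_j$. Take any design of size one with weights $w$, $\lambda_m=1$ and condition number $\kappa$.

Put $f_o=0$ and $f_i=\pm G_i$ otherwise, with an independent random sign for each branch. Then $E_w(f)\le2\|g\|^2$. By the bound on the branch sizes and $G_o\le G_i$,

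$$\mathbb E\,\mathrm{Var}(f)\ge\tfrac12\sum_{i\ne o}G_i^2\ge\tfrac14\|G\|^2 .$$

Hence $\|G\|^2\le8\kappa\|g\|^2$.

*(ii) Some partition of size $b$ has $\mathcal H\le1+\mathcal H_1/b$.* If the current subtree has at most $b$ nodes, make it an area. Otherwise take any connected set of $b$ nodes containing its root, and repeat on the remaining subtrees.

An area with fewer than $b$ nodes has no descendants, so it contributes $|A_r|a_r^2$ to the numerator. For an area with $b$ nodes, $S_r$ is the sum of $a$ over the subtree of $\mathcal G$ at its top node. These areas together contribute at most $(\mathcal H_1/b)\sum_r|A_r|a_r^2$.

*(iii) This partition has weights with $\kappa\le8\mathcal H$.* By the Perron–Frobenius theorem, the maximizer $a$ can be taken positive. With $x_r=S_r/|A_r|$, it satisfies $\sum_{q\preceq r}x_q=\mathcal Ha_r$.

Join each non-root area $r$ to its parent $r'$ with weight $l_{rr'}=S_r/(x_r+x_{r'})$. This weight is at most $|A_r|$, and the weights from $r$ to its children sum to at most $|A_r|$. Thus $\lambda_m\le4$.

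Cauchy–Schwarz along the path from $r$ to the root gives

$$(f_r-f_{\rm root})^2\le2\mathcal Ha_r\sum_{{\rm root}\ne q\preceq r}\frac{l_{qq'}(f_q-f_{q'})^2}{S_q}.$$

Multiplying by $|A_r|$ and summing over $r$ yields $\mathrm{Var}(f)\le2\mathcal HE_l(f)$. Combining (i)–(iii) proves the theorem. ∎

## VI. Conclusion

We have quantified the trade-off behind MLPIAC for connected areas and comparable prices. Up to logarithms, areas of $b$ nodes reduce the condition number of the consensus by a factor $b$ on every network, until it is of order one. The square mesh allows no greater order of improvement, and no network allows more than order $b^2$.

We have not optimized the power of the logarithm in Theorem 3.1. It is too large for the general bound to be useful at the size of present test systems. We do not know whether any logarithm is necessary, and the choice of districts in our proof is not an efficient algorithm. Delays inside the areas and the closed-loop rate with unequal machines remain to be studied.

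## Appendix: Preliminaries on flows and graphs

**Theorem A.1** ([16], [17]). Consider demands between pairs of nodes of an undirected capacitated graph with at most $n$ nodes. Suppose that the capacity of every cut is at least the demand across it. Then all demands can be routed fractionally, with the load of each edge at most $O(\log n)$ times its capacity.

**Theorem A.2** (confluent flows [18]). Consider a graph with $k$ sinks and nonnegative node demands that are positive outside the sinks. Suppose that the demands can be routed fractionally to the sinks with congestion at most $\gamma$ at every node, where congestion means own demand plus inflow. Then the nodes can be partitioned into $k$ connected sets, each with one sink and total demand at most $(1+\ln k)\gamma$.

A graph has *edge expansion* at least $h$ if every set $S$ of at most half of its vertices has at least $h|S|$ boundary edges.

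**Theorem A.3** (see [19]). There are absolute constants $d_0$ and $0<h_0\le1$ such that, for every $N\ge2$, some graph on $N$ vertices has degrees at most $d_0$ and edge expansion at least $h_0$. Moreover, on any graph with degrees at most $d_0$ and edge expansion at least $h_0/2$, a function $f$ with mean $\bar f$ satisfies

$$\sum_a|f_a-\bar f|^p\lesssim\sum_{\text{edges }aa'}|f_a-f_{a'}|^p,\qquad p=1,2 .$$

The case $p=1$ follows from the level sets of $f$, and $p=2$ is Cheeger's inequality.

**Theorem A.4** ([13, Theorem 3.9]). Let a connected planar graph have positive edge weights, Laplacian $L$, maximal weighted degree $d_{\max}$, and positive vertex masses $\mu_r$ with total $\mu$. If $2(\mu_r+\mu_q)<\mu$ for all adjacent $r,q$, then the smallest positive eigenvalue of $\mathrm{diag}(1/\mu_r)L$ is at most $8d_{\max}/\mu$.
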